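# Distributionally Robust Treatment Effect with Covariates: Optimal Rates without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment records $d$ covariates and $m$ outcomes on $n$ units per arm. We ask how well it can predict individual treatment effects in an unobserved population whose covariates and potential outcomes have both shifted. A predictor is judged by its worst mean squared error over all targets whose treated and control distributions lie within Wasserstein distance $\delta$ of the source. We impose no smoothness, no functional form, and no restriction on the dependence between potential outcomes. We prove that, up to logarithmic factors and uniformly in $\delta\le1$, the best attainable regret is $\min\{1,(n\delta^d)^{-\alpha}\}$ with $\alpha=\min\{1/2,\,2/(d+m)\}$. The lower bound holds even when the conditional average treatment effect in the source is known. For a fixed radius and a scalar outcome, a finite convex program attains the rate. If the neighborhood is instead built around the conditional Fréchet class, no estimator is uniformly consistent.

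## 1 Introduction

An experiment is run in one place and its findings are used in another. The people there may have different characteristics, and people with the same characteristics may respond differently. A policymaker with no data from the new population needs a prediction that survives both changes.

Xu and Yang (2025) formulate this task as minimizing the worst-case mean squared error (MSE) for the individual treatment effect over a Wasserstein neighborhood. Their criterion depends on the unidentified joint distribution of the potential outcomes, so a second worst case, over copulas, enters the problem. With one outcome and no covariates, the prediction is a single number and the Fréchet–Hoeffding bounds resolve the copula. They leave two problems open: covariates that shift together with the conditional distribution of the outcomes, and several post-treatment periods.

This paper solves both problems for randomized experiments, under the worst-case (pessimistic) criterion. The prediction is now an arbitrary function of the covariates, and the quantity it predicts is never observed. Without smoothness, even the conditional average treatment effect (CATE) cannot be estimated at a uniform rate. It is therefore unclear whether the robust predictor can be learned at all.

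The answer depends on where the neighborhood is placed. Suppose first that a ball is drawn around each joint distribution compatible with the experiment. Then the worst-case regret stays bounded away from zero at every sample size. Suppose instead that the distance is measured between the treated and control distributions, which are identified. Without covariates this gives the same set of targets. With covariates it gives a larger set, and our main theorem shows that the minimax regret is

$$
\min\big\{1,(n\delta^d)^{-\alpha}\big\},\qquad \alpha=\min\Big\{\frac12,\frac{2}{d+m}\Big\},
$$

up to logarithmic factors.

Robustness thus takes the place of smoothness. The radius acts as a bandwidth, and $n\delta^d$ is the effective sample size. The exponent depends on the number of outcomes exactly as it does on the number of covariates, although the predictor is a function of the covariates alone.

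Section 2 states the problem, and Section 3 describes its population solution. Section 4 presents the main theorem and two estimators. Section 5 discusses the radius and gives the impossibility result. Section 6 concludes. Proofs are in the appendices.

### 1.1 Related Literature

Three strands of work are relevant. The first concerns external validity. Hotz, Imbens, and Mortimer (2005) extrapolate by holding the conditional distribution of the potential outcomes fixed. Adjaho and Christensen (2022) allow Wasserstein shifts in both outcomes and covariates, but evaluate the welfare of a treatment rule. We follow Xu and Yang (2025) in evaluating prediction error.

The second strand is distributionally robust optimization. Neighborhoods of two overlapping marginals appear in Awasthi, Jung, and Morgenstern (2022), and Fan, Park, and Xu (2023) develop their duality theory. Our ambiguity set is of this type, with a shared budget, and Proposition 3.1 is a version of their duality. Liu, Jiao, Wang, and Huang (2025) obtain rates for robust nonparametric regression with an observed response and a Hölder benchmark class.

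The third strand estimates covariate-assisted bounds on functionals of both potential outcomes. Ji, Lei, and Spector (2023) use duality to obtain valid bounds, whose sharpness depends on estimated conditional distributions. Lin, Gao, Blanchet, and Glynn (2025a) relax conditional optimal transport by penalizing covariate mismatch, and a penalty of the same form arises in our dual problem. Their rates require a regular transport map or, in Lin et al. (2025b), Lipschitz conditional distributions. Tao, Zhou, and Yang (2026) prove an impossibility result for distribution-free prediction sets for individual effects.

Our contribution is the matching of upper and lower bounds, jointly in $n$ and $\delta$, for the regret against the best measurable predictor. Several tools are borrowed. For a fixed radius, the upper bound adapts the convex-potential argument of Chizat et al. (2020) and Manole and Niles-Weed (2024). The lower bound uses moment matching for absolute values, as in Lepski, Nemirovski, and Spokoiny (1999), and the impossibility proof uses a resampling device as in Barber (2020). The new steps are an adjustment of the dual objective that gives the right dependence on $\delta$, and a construction that converts an undetectable mismatch between the arms into a wrong prediction.

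## 2 Setup

Each unit has covariates $X\in\mathcal X=[-1,1]^d$ and potential outcomes $Y(1),Y(0)\in[-1,1]^m$, where $d,m\ge1$. The $m$ coordinates may be different outcomes or different periods. Put $D=d+m$ and $\mathcal Z=[-1,1]^D$. We write $|\cdot|$ for the Euclidean norm and $\mathrm{Var}(Y)=\mathbb E|Y-\mathbb EY|^2$.

An experiment identifies the distribution $P_t$ of $(X,Y(t))$ for $t=0,1$. We call $P_1$ and $P_0$ the *arms* of the source $P=(P_1,P_0)$, and write $P_tu=\int u\,dP_t$.

**Assumption 1.** *The arms are distributions on $\mathcal Z$ with the same covariate marginal, and $\mathrm{Var}(Y(1))+\mathrm{Var}(Y(0))\ge v$ for a given $v\in(0,1/4]$.*

Let $\mathcal P$ be the set of such sources. The variance condition only excludes nearly constant outcomes. Homogeneous effects, atoms, and discontinuous conditional distributions are all allowed.

A target is a distribution $Q$ of $(\tilde X,\tilde Y(1),\tilde Y(0))$ on $\mathcal X\times\mathbb R^{2m}$, with arms $Q_1,Q_0$. With $W_2$ the 2-Wasserstein distance and $\delta>0$, define

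$$
\mathcal Q_\delta(P)=\big\{Q:\ W_2^2(Q_1,P_1)+W_2^2(Q_0,P_0)\le\delta^2\big\}.\tag{1}
$$

A *predictor* is any Borel map $f:\mathcal X\to[-2,2]^m$. Its worst-case MSE, and the best achievable value, are

$$
R_P(f)=\sup_{Q\in\mathcal Q_\delta(P)}\mathbb E_Q\big|\tilde Y(1)-\tilde Y(0)-f(\tilde X)\big|^2,\qquad R_P^*=\inf_fR_P(f).\tag{2}
$$

Restricting the range of $f$ loses nothing, since truncation can only reduce the right-hand side of (5) below.

**Remark 2.1.** Without covariates, gluing the two transport plans shows that (1) is the union of Wasserstein balls over the Fréchet class. This is the pessimistic ambiguity set of Xu and Yang (2025) with Euclidean cost, before they add an adversarial weight. Their weight behaves as a covariate that is constant in the source, with the predictor required to be proportional to it.

## 3 Identification

The adversary in (2) can be viewed as pairing a treated unit with a control unit, giving the pair a common covariate value, and spending the remaining budget on outcomes. Let $\gamma$ range over the distributions of $(Z_1,Z_0,\tilde X)$ with $Z_t=(X_t,Y_t)\sim P_t$ and $\tilde X\in\mathcal X$. Put $\Delta=Y_1-Y_0$ and

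$$
L_\gamma(f)=\mathbb E_\gamma|\Delta-f(\tilde X)|^2,\qquad B_\gamma=\mathbb E_\gamma\big[|X_1-\tilde X|^2+|X_0-\tilde X|^2\big].
$$

For a multiplier $\kappa>0$, define

$$
G_\kappa(\gamma,f)=(1+1/\kappa)L_\gamma(f)+2(1+\kappa)(\delta^2-B_\gamma),\tag{3}
$$

$$
\psi_{f,\kappa}(z_1,z_0)=\sup_{x\in\mathcal X}\Big\{(1+1/\kappa)|y_1-y_0-f(x)|^2+2(1+\kappa)\big(\delta^2-|x_1-x|^2-|x_0-x|^2\big)\Big\}.\tag{4}
$$

Let $H_P(f,\kappa)$ be the maximum of $\int\psi_{f,\kappa}\,d\pi$ over couplings $\pi$ of $P_1$ and $P_0$. This makes sense for any two distributions on $\mathcal Z$. Finally, set

$$
\bar R=(4\sqrt m+\sqrt2\delta)^2,\qquad \underline\kappa=\frac{v}{\bar R+8d},\qquad\bar\kappa=\frac{\bar R}{2\delta^2}-1,\qquad K=[\underline\kappa,\bar\kappa].
$$

**Proposition 3.1.** *For every $P\in\mathcal P$ and every predictor $f$,*

$$
R_P(f)=\sup_{\gamma:\,B_\gamma\le\delta^2}\Big\{\sqrt{L_\gamma(f)}+\sqrt{2(\delta^2-B_\gamma)}\Big\}^2\le\bar R.\tag{5}
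$$

*Moreover, $H_P(f,\kappa)=\sup_\gamma G_\kappa(\gamma,f)$ and*

$$
R_P(f)=\min_{\kappa\in K}H_P(f,\kappa).\tag{6}
$$

Let $\mathcal F$ be the set of $2\sqrt{\bar\kappa}$-Lipschitz predictors. Let $\tau^*=\mathbb E[Y(1)-Y(0)]$ be the average treatment effect (ATE) in the source.

**Proposition 3.2.** *Let $P\in\mathcal P$.*

*(1) For every predictor $f$ and every $\kappa>0$, some $2\sqrt\kappa$-Lipschitz predictor $g$ satisfies $\psi_{g,\kappa}\le\psi_{f,\kappa}$. Consequently, $R_P$ has a minimizer $f^*\in\mathcal F$.*

*(2) Some $Q^*\in\mathcal Q_\delta(P)$ attains $R_P(f^*)$, has CATE equal to $f^*$, and has ATE equal to $\tau^*$.*

The robust predictor can therefore be taken to be Lipschitz, however irregular the source is. The two parts also give $\sup_x|f^*(x)-\tau^*|\le4\sqrt{d\bar\kappa}$, which vanishes as $\delta\to\infty$. With an unrestricted predictor, robustness shrinks toward the source ATE rather than toward zero.

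## 4 Estimation

**Assumption 2.** *We observe two independent random samples of size $n$, one from each arm.*

Let $\hat P=(\hat P_1,\hat P_0)$ denote the empirical distributions. The minimax regret is

$$
\mathcal M(n,\delta)=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\big[R_P(\hat f)-R_P^*\big],
$$

where $\hat f$ ranges over all estimators. From here on, $\delta\in(0,1]$, $n\ge3$, and $\alpha=\min\{1/2,2/D\}$. The positive constants $c,C,n_0$ depend only on $(d,m,v)$ and may change from line to line.

**Theorem 4.1.** *Under Assumptions 1 and 2, for all $n\ge n_0$ and all $\delta\in(0,1]$,*

$$
\frac{c}{(\log n)^{4}}\min\big\{1,(n\delta^d)^{-\alpha}\big\}\ \le\ \mathcal M(n,\delta)\ \le\ C(\log n)^{3/2}\min\big\{1,(n\delta^d)^{-\alpha}\big\}.
$$

*The lower bound holds over a family of sources that share one control arm and satisfy $\mathbb E[Y(1)\mid X]=\mathbb E[Y(0)\mid X]=0$.*

The last sentence shows that the difficulty does not come from estimating a regression function. When the adversary pairs units with different covariates, it places the pair near their midpoint, where the source may have no mass. The right prediction there depends on whether such pairs tend to have positive or negative effects. To decide this, one must compare the two arms locally in covariates and outcomes together. This is why the exponent involves $d+m$.

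### 4.1 Plug-in Estimator

The empirical arms have different covariate marginals, so $\mathcal Q_\delta(\hat P)$ may be empty. The dual problem is always well defined. Let $\hat f^{\,\mathrm{PI}}$ be the first component of a minimizer of $H_{\hat P}(f,\kappa)$ over $\mathcal F\times K$. Here and below we minimize a continuous function over a compact set and take a measurable selection.

**Theorem 4.2.** *Under Assumptions 1 and 2,*

$$
\sup_{P\in\mathcal P}\mathbb E\big[R_P(\hat f^{\,\mathrm{PI}})-R_P^*\big]\le C\delta^{-2}n^{-\alpha}(\log n)^{\mathbb 1\{D=4\}}.
$$

*Also, $\mathcal M(n,\delta)\ge cn^{-1/2}$. Hence, for fixed $\delta$ and $D\le3$, the minimax regret is of exact order $n^{-1/2}$.*

With a scalar outcome, the estimator can be computed without discretizing the covariates. Let $p=(i,j)$ index the pair formed by treated unit $i$ and control unit $j$. Put $\Delta_p=Y_{1i}-Y_{0j}$ and $\bar X_p=(X_{1i}+X_{0j})/2$. For $a,b\in\mathbb R^n$, put $r_p=a_i+b_j+(1+\kappa)|X_{1i}-X_{0j}|^2$.

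**Proposition 4.1.** *Let $m=1$. Minimize $2(1+\kappa)\delta^2+n^{-1}\sum_i(a_i+b_i)$ over $a,b\in\mathbb R^n$ and $\kappa\in K$, subject to $r_p\ge0$ and*

$$
(1+1/\kappa)(\Delta_p-\Delta_q)^2\le(\sqrt{r_p}+\sqrt{r_q})^2+4(1+\kappa)|\bar X_p-\bar X_q|^2\tag{7}
$$

*for all pairs $p,q$. This program is convex. At any solution, the function*

$$
x\mapsto\min_p\Big\{\Delta_p+\sqrt{\kappa r_p/(1+\kappa)+4\kappa|\bar X_p-x|^2}\Big\},
$$

*truncated to $[-2,2]$, is a version of $\hat f^{\,\mathrm{PI}}$.*

### 4.2 Adjusted Estimator

For small radii, the plug-in criterion charges chance imbalance in the covariates at a price as high as $\delta^{-2}$. We remove this charge with a term whose population mean is zero.

Let $A$ be the constant from Lemma B.1. Let $\mathcal U$ be the set of functions $u$ on $\mathcal Z$ such that $u(x,y)+A\delta^{-2}|x|^2$ is convex and

$$
|u|\le A\delta^{-2},\qquad|u(x,y)-u(x',y')|\le A\big(\delta^{-2}|x-x'|+|y-y'|\big).
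$$

Let $\Theta$ consist of the tuples $\vartheta=(f,\kappa,u_1,u_0)\in\mathcal F\times K\times\mathcal U^2$ such that $u_1(z_1)+u_0(z_0)\ge\psi_{f,\kappa}(z_1,z_0)$ everywhere. When $d=1$, we also require $u_1(x,0)+u_0(x,0)\le A$ for all $x$. Define

$$
w(x)=\frac{u_1(x,0)-u_0(x,0)}2,\qquad\hat F(\vartheta)=\hat P_1(u_1-w)+\hat P_0(u_0+w).\tag{8}
$$

Let $\hat\vartheta$ minimize $\hat F$ over $\Theta$. Write $\hat f$ for its first component and $\hat R=\hat F(\hat\vartheta)$.

**Theorem 4.3.** *Let $\varepsilon=(\log n)^{3/2}(n\delta^d)^{-\alpha}$. Under Assumptions 1 and 2, with probability at least $1-1/n$,*

$$
R_P(\hat f)-R_P^*\le C\varepsilon\qquad\text{and}\qquad|\hat R-R_P(\hat f)|\le C\varepsilon.
$$

The second inequality is a finite-sample confidence statement. The MSE of $\hat f$ is at most $\hat R+C\varepsilon$ simultaneously for every target in (1).

## 5 Parameter Choice

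### 5.1 Choice of Radius

A single experiment cannot reveal how far away the target is. If experiments are available from two sites, however, the distance in (1) between them is point identified and can serve as a benchmark.

Theorem 4.1 adds a statistical consideration. For $\delta=n^{-\beta}$ with $\beta\ge0$, the minimax regret is $n^{-\alpha(1-\beta d)_+}$ up to logarithms. It decays polynomially if and only if $\beta<1/d$. A smaller radius expresses more confidence in the source, but it takes more data to exploit that confidence.

### 5.2 Choice of Neighborhood

The literal extension of Xu and Yang (2025) centers the balls at joint distributions. For a distribution $\nu$ of $(X,Y(1),Y(0))$, let $R^\nu(f)$ be the worst-case MSE over targets that can be reached from $\nu$ at expected cost at most $\delta^2$. The cost is

$$
2|x-\tilde x|^2+|y_1-\tilde y_1|^2+|y_0-\tilde y_0|^2,
$$

where the factor two matches the scale of (1).

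Let $R^{\mathrm F}_P(f)$ be the supremum of $R^\nu(f)$ over the conditional Fréchet class, that is, over all $\nu$ with arms $P$. Then $R^{\mathrm F}_P\le R_P$, so the MSE bound from Theorem 4.3 also covers these targets. Regret relative to $R_P^{\mathrm F}$, on the other hand, cannot be controlled.

**Theorem 5.1.** *For each $\delta\in(0,1]$ there is $c_\delta>0$ such that, for every $n$,*

$$
\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\Big[R^{\mathrm F}_P(\hat f)-\inf_fR^{\mathrm F}_P(f)\Big]\ge c_\delta .
$$

*The same holds for the optimistic criterion, which takes the infimum over $\nu$.*

The conditional Fréchet class permits only exact matches on covariates. It therefore depends on details of the source that no finite sample can resolve. The set (1) puts a price on inexact matches, and this restores uniform learning.

## 6 Conclusion

One randomized experiment suffices to learn the best robust predictor of individual treatment effects, with no smoothness assumptions. We have determined how the required sample size depends on the radius and on the numbers of covariates and outcomes.

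Some questions remain. The bounds in Theorem 4.1 differ by logarithmic factors. We give a finite program only for the plug-in estimator with one outcome. Observational and difference-in-differences designs need further assumptions to identify the arms, and we have not treated them.

## A Proof of the Identification Results

**Proof of Proposition 3.1:**

*Step 1. Outcome shifts.* Given $Q\in\mathcal Q_\delta(P)$, glue to $Q$ the optimal couplings of $Q_t$ and $P_t$. This yields a $\gamma$ with

$$
B_\gamma+\sum_t\mathbb E|\tilde Y(t)-Y_t|^2\le\delta^2.
$$

The Minkowski and Cauchy–Schwarz inequalities show that $R_P(f)$ is at most the supremum in (5).

Conversely, take $\gamma$ with $B_\gamma\le\delta^2$. Let $U=(\Delta-f(\tilde X))/\sqrt{L_\gamma(f)}$, or a fixed unit vector if $L_\gamma(f)=0$. Set

$$
\tilde Y(1)=Y_1+bU,\qquad\tilde Y(0)=Y_0-bU,\qquad b=\sqrt{(\delta^2-B_\gamma)/2}.\tag{A.1}
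$$

This target lies in (1) and has MSE $(\sqrt{L_\gamma(f)}+2b)^2$. Since $L_\gamma(f)\le16m$, (5) follows.

*Step 2. The transport formula.* The expression in braces in (4) is continuous in $(x,f(x))$. The supremum can thus be restricted to a countable dense subset of the graph of $f$, and near maximizers can be chosen measurably. Hence $H_P(f,\kappa)=\sup_\gamma G_\kappa(\gamma,f)$.

*Step 3. The multiplier.* The infimum of (3) over $\kappa>0$ is the square in (5) if $B_\gamma\le\delta^2$, and is $-\infty$ otherwise. The pairs $(L_\gamma(f),B_\gamma)$ form a bounded convex subset of the plane. The expression (3) is affine in this pair and convex in $\kappa$. Sion's (1958) minimax theorem, applied to the closure of the set, therefore gives $\inf_{\kappa>0}H_P(f,\kappa)=R_P(f)$. Taking the closure does not change the supremum in (5), because we can mix with a $\gamma^0$ that has $B_{\gamma^0}=0$. Such a $\gamma^0$ exists since the arms share their covariate marginal.

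Using $\gamma^0$ gives $H_P(f,\kappa)\ge2(1+\kappa)\delta^2$. Next, let $\gamma^1$ make $Z_1$ and $Z_0$ independent and set $\tilde X=0$. Then $L_{\gamma^1}(f)\ge v$ and $B_{\gamma^1}\le2d$. Hence $H_P(f,\kappa)\ge v/\kappa-8d$ for $\kappa\le1$. The convex function $H_P(f,\cdot)$ therefore attains its infimum. As this infimum is at most $\bar R$, every minimizer lies in $K$. ∎

**Proof of Proposition 3.2:**

(1) With $\bar x=(x_1+x_0)/2$, the parallelogram identity gives

$$
\psi_{f,\kappa}(z_1,z_0)=(1+1/\kappa)\,\phi_f(\bar x,y_1-y_0)+(1+\kappa)\big(2\delta^2-|x_1-x_0|^2\big),\tag{A.2}
$$

where

$$
\phi_f(x,y)=\sup_{x'}\big\{|y-f(x')|^2-4\kappa|x-x'|^2\big\}.
$$

Extend $f$ to $\mathbb R^d$ by composing it with the projection onto $\mathcal X$, and let $x'$ range over $\mathbb R^d$. This leaves $\phi_f$ unchanged for $x\in\mathcal X$ and makes it nonnegative on all of $\mathbb R^D$.

For $z=(x,y)$ and $z'=(x',y')$, let $S(z,z')=4\kappa\,x\cdot x'-y\cdot y'$. Then

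$$
\Psi_f(z):=\frac{\phi_f(z)+S(z,z)}2=\sup_{z'\in\operatorname{graph}f}\Big\{S(z,z')-\tfrac12S(z',z')\Big\}
$$

is convex and is at least $S(z,z)/2$.

We use the following result of Martínez-Legaz and Svaiter (2008), in the form given by Kramkov and Sîrbu (2022, Theorem A.3 and Example 2.4). If a convex function $\Psi$ satisfies $\Psi(z)\ge S(z,z)/2$ on $\mathbb R^D$, then $\Psi\ge\Psi_g$ for some $2\sqrt\kappa$-Lipschitz map $g:\mathbb R^d\to\mathbb R^m$.

Thus $\phi_g\le\phi_f$. Restricting $g$ to $\mathcal X$ and projecting its values onto $[-2,2]^m$ can only lower $\phi_g$ on $\mathcal X\times[-2,2]^m$. The first claim follows from (A.2).

By (6), $R_P^*=\inf_{\mathcal F}R_P$. By (5), $\sqrt{R_P}$ is 1-Lipschitz in the supremum norm. The infimum is attained because $\mathcal F$ is compact.

(2) Let $\Phi(\gamma,f)$ be the expression in braces in (5). For continuous $f$, it is concave and weakly continuous in $\gamma$ on the compact convex set $\{B_\gamma\le\delta^2\}$. It is also convex and continuous in $f$. Sion's theorem gives a $\gamma^*$ with

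$$
\Phi(\gamma^*,f)\ge\sqrt{R_P^*}\ge\Phi(\gamma^*,f^*)
$$

for every continuous predictor $f$. Continuous predictors are $L^2$-dense among all predictors, so $f^*(\tilde X)=\mathbb E_{\gamma^*}[\Delta\mid\tilde X]$.

For small $t>0$, the mixture $(1-t)\gamma^0+t\gamma^1$ gives

$$
\sqrt{R^*_P}\ge\sqrt{tv}+\sqrt{2\delta^2-4dt}>\sqrt2\delta.
$$

Hence $L_{\gamma^*}(f^*)>0$. Apply (A.1) to $(\gamma^*,f^*)$. Since $\mathbb E[U\mid\tilde X]=0$, the resulting target has all the stated properties. ∎

## B Proof of the Upper Bounds

**Lemma B.1.** *There is a constant $A=A(d,m,v)$ with the following property. For any distributions $P_1,P_0$ on $\mathcal Z$, any predictor $f$, and any $\kappa\in K$, there are $u_1,u_0\in\mathcal U$ with*

$$
u_1(z_1)+u_0(z_0)\ge\psi_{f,\kappa}(z_1,z_0),\qquad P_1u_1+P_0u_0=H_P(f,\kappa).
$$

*If $d=1$ and the covariate marginals agree, we may also require $u_1(x,0)+u_0(x,0)\le A$ for all $x$.*

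*Proof.* Write $\psi=\psi_{f,\kappa}$ and $\lambda=1+\kappa$. We have $1/\kappa\le C$ and $\lambda\le C\delta^{-2}$. By (A.2), for a constant $C_0$,

$$
0\le\psi(z_1,z_0)+\lambda|x_1-x_0|^2\le C_0.\tag{B.1}
$$

As a function of either $z_t$, the expression in braces in (4) is $C\delta^{-2}$-Lipschitz in $x_t$ and $C$-Lipschitz in $y_t$. It becomes convex when $C\delta^{-2}|x_t|^2$ is added. These properties are preserved under suprema.

Kantorovich duality (Villani, 2009, Theorem 5.10) provides a pair with $P_1u_1+P_0u_0=H_P(f,\kappa)$ and

$$
u_1(z_1)=\sup_{z_0}\{\psi(z_1,z_0)-u_0(z_0)\},\qquad u_0(z_0)=\sup_{z_1}\{\psi(z_1,z_0)-u_1(z_1)\}.
$$

After normalizing $u_1(0)=0$, both functions belong to $\mathcal U$ when $A$ is large enough. This proves the first claim. A pair that is optimal for one $P$ is feasible for any other $P'$, so

$$
|H_P(f,\kappa)-H_{P'}(f,\kappa)|\le\sum_t\sup_{u\in\mathcal U}|(P_t-P_t')u|.\tag{B.2}
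$$

Now let $d=1$ with equal covariate marginals, and suppose first that both arms have full support. Let $\pi$ be an optimal coupling, so that $u_1+u_0=\psi$ on its support. For two support points $(z_1,z_0)$ and $(z_1',z_0')$,

$$
\psi(z_1,z_0)+\psi(z_1',z_0')\ge\psi(z_1,z_0')+\psi(z_1',z_0).
$$

By (B.1), this implies $\lambda(x_1-x_1')(x_0-x_0')\ge-C_0$.

Suppose $x_1<x_0$, and let $\bar x$ be their midpoint. Equality of the covariate marginals gives

$$
\pi(X_0\le\bar x<X_1)=\pi(X_1\le\bar x<X_0)>0.
$$

Hence some support point has $x_0'\le\bar x\le x_1'$, and so $\lambda(x_1-x_0)^2\le4C_0$. By symmetry, this bound holds on the whole support.

Fix $z=(x,0)$. By full support, there are support points $(z,z_0')$ and $(z_1',z)$. Therefore

$$
u_1(z)+u_0(z)\le\psi(z,z_0')+\psi(z_1',z)-\psi(z_1',z_0')\le2C_0+\lambda(x_1'-x_0')^2\le18C_0.
$$

We take $A\ge18C_0$.

For general arms, mix each with the uniform distribution on $\mathcal Z$ and let the mixing weight tend to zero. The potentials have a uniform limit point, since $\mathcal U$ is compact. By (B.2), this limit is optimal for $P$. ∎

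**Proof of the upper bound in Theorem 4.2:**

By (6), Proposition 3.2, and (B.2), the regret is at most $2\sum_t\sup_{\mathcal U}|(\hat P_t-P_t)u|$.

The functions $\delta^2u+A|x|^2$ are convex, and they are bounded and Lipschitz with constant $C$. Bronshtein (1976) shows that such a class has supremum-norm entropy at most $Cr^{-D/2}$ at scale $r$. Dudley's entropy bound then gives

$$
\mathbb E\sup_{u\in\mathcal U}|(\hat P_t-P_t)u|\le C\delta^{-2}\Big(r_0+n^{-1/2}\int_{r_0}^{C}r^{-D/4}dr\Big)
$$

for $r_0=n^{-\alpha}$. Evaluating the integral proves the bound. ∎

**Proof of Proposition 4.1:**

By linear programming duality, $H_{\hat P}(f,\kappa)$ is the minimum of the stated objective over $(a,b)$, subject to

$$
(1+1/\kappa)(\Delta_p-f(x))^2\le r_p+4(1+\kappa)|\bar X_p-x|^2\qquad\text{for all }p\text{ and all }x\in\mathcal X.
$$

Taking $x=\bar X_p$ forces $r_p\ge0$. For each $x$, the constraints place $f(x)$ in finitely many intervals. These have a common point if and only if they intersect pairwise.

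By the triangle inequality in $\mathbb R^{d+1}$,

$$
\min_{x\in\mathcal X}\sum_{o=p,q}\sqrt{r_o+4(1+\kappa)|\bar X_o-x|^2}=\sqrt{(\sqrt{r_p}+\sqrt{r_q})^2+4(1+\kappa)|\bar X_p-\bar X_q|^2},
$$

with the minimum attained between $\bar X_p$ and $\bar X_q$. Pairwise intersection at every $x$ is therefore equivalent to (7).

The stated function selects the smallest upper endpoint, which then lies in every interval. It is $2\sqrt\kappa$-Lipschitz. Truncation preserves feasibility because $\Delta_p\in[-2,2]$. Finally, the program is convex because $1/\kappa$ is convex and $(\sqrt{r_p}+\sqrt{r_q})^2$ is concave. ∎

**Proof of Theorem 4.3:**

*Step 1. The population objective.* Let $F(\vartheta)=P_1u_1+P_0u_0$. Since $P_1w=P_0w$, this is the expectation of $\hat F(\vartheta)$. Propositions 3.1 and 3.2 and Lemma B.1 give

$$
F(\vartheta)\ge R_P(f),\qquad\min_\Theta F=R_P^*.\tag{B.3}
$$

Put $g_1=u_1-w+A\sqrt m$ and $g_0=u_0+w+A\sqrt m$. Then

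$$
g_t(x,y)=\big\{u_t(x,y)-u_t(x,0)+A\sqrt m\big\}+\tfrac12\big\{u_1(x,0)+u_0(x,0)\big\}.
$$

The first term lies in $[0,2A\sqrt m]$, and the second is nonnegative by (B.1). Thus $0\le g_t\le\bar g$, where $\bar g=C$ if $d=1$ and $\bar g=C\delta^{-2}$ otherwise.

It follows that $\hat R\ge-C$. The constant pair $u_1=u_0=C_0/2$ is feasible, so also $\hat R\le C$. The theorem is therefore trivial unless $\varepsilon$ is below a small constant, which we now assume. In particular, $N:=n\delta^d/\log n\ge1$ and $\delta\ge1/n$.

*Step 2. Entropy.* We claim that for $cn^{-1/2}\le r\le C\delta^{-2}$, the supremum-norm entropy of $\mathcal U$ at scale $r$ is at most $C\mathcal E(r)$, where

$$
\mathcal E(r)=(\delta^2r)^{-d/2}\max\{1,r^{-m/2}\}\log n.
$$

We use the polyhedral approximation of Dudley (1974). For $u\in\mathcal U$, the function $U(\xi,y)=u(\delta\xi,y)+A|\xi|^2$ is convex on $[-1/\delta,1/\delta]^d\times[-1,1]^m$. Consider the points $z+p$, where $z$ is an interior point and $p\in\partial U(z)$. They lie in a box with $d$ sides of length $C/\delta$ and $m$ sides of length $C$.

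Cover this box by at most $C\mathcal E(r)/\log n$ sets of diameter $\sqrt r$. From each set that contains such a point, select one pair $(z_j,p_j)$. If $z+p$ lies in the same set as $z_j+p_j$, then

$$
0\le U(z)-U(z_j)-p_j\cdot(z-z_j)\le(p-p_j)\cdot(z-z_j)\le\tfrac14|z+p-z_j-p_j|^2\le r/4.
$$

So $U$ is within $r/4$ of a maximum of at most $C\mathcal E(r)/\log n$ affine functions. Their coefficients are bounded by $C\delta^{-2}$. Rounding them to a grid of mesh $cr\delta$ leaves at most $n^C$ choices for each affine function, which proves the claim. The same entropy bound follows for the classes $\{g_t\}$.

*Step 3. Relative deviations.* Fix an arm and write $g=g_t$. Let $r_k=2^kN^{-\alpha}$ for $k=0,\dots,\bar k$, where $\bar k\le C\log n$ is the first index with $r_{\bar k}\ge\bar g$.

Take an element of an $r_k/2$-net near $g$, subtract $r_k/2$, and take the positive part. This gives a function $g^{(k)}$ with

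$$
0\le g^{(k)}\le g\le g^{(k)}+r_k.
$$

At the last level take $g^{(\bar k)}=0$.

As $g$ varies, the increment $\lambda_k=g^{(k-1)}-g^{(k)}$ ranges over at most $e^{C\mathcal E(r_k)}$ functions. It satisfies $|\lambda_k|\le\min\{r_k,g\}$, so

$$
P_t\lambda_k^2\le r_k\min\{r_k,1\}(1+P_tg).
$$

Also $\mathcal E(r_k)\ge c\log n$. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$, for both arms and all increments,

$$
|(\hat P_t-P_t)\lambda_k|\le C\sqrt{r_k\min\{r_k,1\}(1+P_tg)\frac{\mathcal E(r_k)}n}+C\,\frac{r_k\mathcal E(r_k)}n .
$$

If $r_k\ge1$, then $r_k\mathcal E(r_k)/n=r_k^{1-d/2}/N\le C/N$. For $d=1$, this uses $\bar g\le C$.

If $r_k<1$, then $\mathcal E(r_k)/n=r_k^{-D/2}/N\le1$, and

$$
r_k\sqrt{\mathcal E(r_k)/n}=r_k^{1-D/4}N^{-1/2}\le N^{-\alpha}.
$$

In both cases the increment contributes at most $CN^{-\alpha}(1+P_tg)$. Summing over $k$ and adding the remainder $r_0$ yields

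$$
|\hat F(\vartheta)-F(\vartheta)|\le C\varepsilon\{1+F(\vartheta)\}\qquad\text{for all }\vartheta\in\Theta.\tag{B.4}
$$

*Step 4. Conclusion.* Apply (B.4) at $\hat\vartheta$ and at a minimizer of $F$. This gives

$$
F(\hat\vartheta)\le R^*_P+C\varepsilon\{2+R_P^*+F(\hat\vartheta)\}.
$$

Since $\varepsilon$ is small and $R_P^*\le\bar R$, we obtain $F(\hat\vartheta)\le R_P^*+C\varepsilon$ and $|\hat R-F(\hat\vartheta)|\le C\varepsilon$. By (B.3), $R_P^*\le R_P(\hat f)\le F(\hat\vartheta)$. Both claims follow. ∎

The regret never exceeds $\bar R$, and $1/n\le\varepsilon$. Theorem 4.3 therefore implies the upper bound in Theorem 4.1.

## C Proof of the Lower Bounds

### C.1 A Family of Sources

Let $e_1$ denote the first coordinate vector. Fix $h\in(0,1/4]$ and put $\rho=h/(10\sqrt{\bar\kappa})$. Since $\bar\kappa\ge8\delta^{-2}$, we have $5\rho\le\delta h/2$.

Let $\mathcal A\subset[0,1/2]^d$ be a finite $\delta h/2$-separated set. Let $\mathcal B^+\subset[1/2,1]^m$ be a finite $h$-separated set, and put $\mathcal B=\mathcal B^+\cup(-\mathcal B^+)$. We call each $(a,b)\in\mathcal A\times\mathcal B$ a *cell*.

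Fix $\beta\in(0,1]$ and a vector $\mu\in\mathbb R^m$ with first coordinate $\mu_1\ge\beta h^2$. An array $\theta\in[-\beta,\beta]^{\mathcal A\times\mathcal B}$ has *type* $\sigma\in\{-1,1\}$ if, for every $a$,

$$
\sum_b\theta_{ab}=0,\qquad\sum_b\theta_{ab}\,b=0,\qquad\frac1{|\mathcal B|}\sum_b|\theta_{ab}|\,b=\sigma\mu.\tag{C.1}
$$

Write $V_1=Y_1$ and $V_0=-Y_0$. For such an array, the source $P^\theta$ is an equal mixture of two components.

- *Main component.* Draw a cell $(a,b)$ uniformly. Set $V_t=b$ and $X_t=a+s\rho e_1$. The sign $s\in\{-1,1\}$ has mean $\theta_{ab}$ in the treated arm and mean zero in the control arm.
- *Anchor.* Let $\ell=\min\{2\delta,1/2\}$, $x'=-e_1$, and $x''=(\ell-1)e_1$. The covariate is uniform on $\{x',x''\}$. In the treated arm, $V_1=\pm e_1/8$ with equal probability at $x'$, and $V_1=0$ at $x''$. The control arm reverses the roles of $x'$ and $x''$.

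The purpose of the anchor is to force the multiplier to be of order $\delta^{-2}$.

By (C.1), the arms share their covariate marginal and both conditional means vanish. Each outcome has variance at least $1/8$. Thus $P^\theta\in\mathcal P$, and its control arm does not depend on $\theta$.

For $\kappa\in K$, define a coupling $\gamma_\kappa$ as follows. In the main component, pair units within cells and match their signs as often as possible. In the anchor, match so that $V_1=V_0$ if $\kappa\ell^2\le1/64$, and so that $X_1=X_0$ otherwise. In all cases set $\tilde X=\bar X:=(X_1+X_0)/2$. Finally, let

$$
f_\eta(x)=\eta\,e_1\,\mathbb 1\{\operatorname{dist}(x,\mathcal A)\le\rho/2\}.
$$

**Lemma C.1.** *If $\kappa\in K$ and $|\eta|\le\kappa\rho^2/5$, then $H_{P^\theta}(f_\eta,\kappa)=G_\kappa(\gamma_\kappa,f_\eta)$.*

*Proof.* We have $|\Delta|^2=2|V_1|^2+2|V_0|^2-|V_1-V_0|^2$. Maximizing $G_\kappa(\gamma,f_\eta)$ is therefore the same as minimizing $\mathbb E_\gamma\chi$, where

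$$
\chi=|V_1-V_0|^2+\kappa|X_1-X_0|^2+4\kappa|\bar X-\tilde X|^2+\big\{2\Delta\cdot f_\eta(\tilde X)-|f_\eta(\tilde X)|^2\big\}.
$$

Put $\zeta=\kappa\rho^2\le h^2/100$. The term in braces has absolute value at most $5|\eta|\le\zeta$. If $\operatorname{dist}(\bar X,\mathcal A)\ge\rho$, the last two terms have a nonnegative sum, because reaching the support of $f_\eta$ costs at least $4\kappa(\rho/2)^2=\zeta$.

Let $s_{ab}=1$ if $\theta_{ab}\ge0$, and $s_{ab}=-1$ otherwise. Put

$$
\omega_b=4\zeta+4\eta\,b\cdot e_1-\eta^2\in[3\zeta,5\zeta].
$$

On the main component, define $\varphi_1=\varphi_0=\omega_b\mathbb 1\{s=s_{ab}\}$. On the anchor, define $\varphi_1=\min\{1/64,\kappa\ell^2\}$ and $\varphi_0=0$. We check that $\chi\ge\varphi_1(Z_1)-\varphi_0(Z_0)$ in every case.

1. *Same cell, same sign.* Here $\operatorname{dist}(\bar X,\mathcal A)=\rho$, so $\chi\ge0$.
2. *Same cell, opposite signs.* Here $\bar X=a$, $\Delta=2b$, and $\kappa|X_1-X_0|^2=4\zeta$. If $\operatorname{dist}(\tilde X,\mathcal A)\le\rho/2$, then $\chi\ge\omega_b$. Otherwise $\chi\ge5\zeta\ge\omega_b$.
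3. *Different cells.* Either $|V_1-V_0|\ge h$ or $|X_1-X_0|\ge3\rho$. In both cases $\chi\ge8\zeta$.
4. *Both units in the anchor.* Either $|V_1-V_0|=1/8$ or $|X_1-X_0|=\ell$. Also $\operatorname{dist}(\bar X,\mathcal A)\ge1/2$. Hence $\chi\ge\min\{1/64,\kappa\ell^2\}$.
5. *Exactly one unit in the anchor.* Here $|V_1-V_0|\ge3/8$, so $\chi\ge9/64-\zeta\ge\max\{1/64,5\zeta\}$.

Under $\gamma_\kappa$, the treated unit of a pair with opposite signs has sign $s_{ab}$. Equality therefore holds $\gamma_\kappa$-almost surely. Since $\mathbb E[\varphi_1(Z_1)-\varphi_0(Z_0)]$ is the same for all couplings, $\gamma_\kappa$ is optimal. ∎

Define the linear functional

$$
\Lambda(f)=\frac1{4|\mathcal A|}\sum_{a\in\mathcal A}\mu\cdot\big\{2f(a)-f(a+\rho e_1)-f(a-\rho e_1)\big\}.
$$

**Lemma C.2.** *If $\theta$ has type $\sigma$ and a predictor $f$ satisfies $\sigma\Lambda(f)\le0$, then*

$$
R_{P^\theta}(f)-R^*_{P^\theta}\ge ch^2\mu_1.
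$$

*Proof.* We omit the subscript $P^\theta$.

*Step 1. The predictor is no better than zero.* Under $\gamma_\kappa$, given the cell $(a,b)$, we have $\Delta=2b$. The point $\tilde X$ equals $a$ with probability $|\theta_{ab}|/2$. It equals $a\pm\rho e_1$ with probability $1/2+(\pm\theta_{ab}-|\theta_{ab}|)/4$. In the anchor, $\mathbb E[\Delta\mid\tilde X]=0$. From (C.1) and the symmetry of $\mathcal B$, every predictor $g$ satisfies

$$
L_{\gamma_\kappa}(g)-L_{\gamma_\kappa}(0)=-2\sigma\Lambda(g)+\mathbb E_{\gamma_\kappa}|g(\tilde X)|^2.\tag{C.2}
$$

For $g=f$ this is nonnegative. Lemma C.1 with $\eta=0$ gives, for every $\kappa\in K$,

$$
H(f,\kappa)\ge G_\kappa(\gamma_\kappa,f)\ge G_\kappa(\gamma_\kappa,0)=H(0,\kappa).
$$

Hence $R(f)\ge R(0)$.

*Step 2. The multiplier is large.* Let $\kappa^*$ minimize $H(0,\cdot)$ over $K$. We claim that $\kappa^*\ge c\delta^{-2}$. For $\delta>1/4$, this follows from $\kappa^*\ge\underline\kappa$.

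For $\delta\le1/4$, the coupling $\gamma_\kappa$ is the same for all $\kappa\le1/(256\delta^2)$, and its anchor part alone gives $B_{\gamma_\kappa}\ge\ell^2/4=\delta^2$. By (3) and Lemma C.1, $H(0,\cdot)$ is strictly decreasing on this part of $K$. Since $1/(256\delta^2)\le\bar\kappa$, the claim follows.

*Step 3. Zero is suboptimal.* By Step 2, there is a constant $c_0\in(0,1]$ such that $\eta:=c_0h^2\le\kappa^*\rho^2/5$. Apply (C.2) with $g=f_{\sigma\eta}$. Since $\mu_1\ge\beta h^2$,

$$
L_{\gamma_{\kappa^*}}(0)-L_{\gamma_{\kappa^*}}(f_{\sigma\eta})\ge\eta\mu_1-\eta^2\beta/4\ge\eta\mu_1/2.
$$

By (6) and Lemma C.1, $R^*\le H(f_{\sigma\eta},\kappa^*)\le R(0)-\eta\mu_1/2$. Together with Step 1, this proves the lemma. ∎

Now take one prior on arrays of each type, and let $\mathbb P_+$ and $\mathbb P_-$ be the resulting distributions of the data. If their total variation distance is at most $1/2$, then every estimator satisfies

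$$
\mathbb P_+\big(\Lambda(\hat f)\le0\big)+\mathbb P_-\big(\Lambda(\hat f)\ge0\big)\ge1/2.
$$

In that case Lemma C.2 gives

$$
\mathcal M(n,\delta)\ge ch^2\mu_1.\tag{C.3}
$$

### C.2 Choice of Priors

**Proof of the lower bound in Theorem 4.2:**

Take $h=1/4$, $\mathcal A=\{0\}$, and $\mathcal B^+=\{\tfrac12\mathbf 1,\tfrac34\mathbf 1,\mathbf 1\}$, where $\mathbf 1$ is the vector of ones. Let $\theta$ take the values $\beta/2,-\beta,\beta/2$ on the three points of $\sigma\mathcal B^+$, and zero elsewhere. This array has type $\sigma$ with $\mu=\beta\mathbf 1/4$.

Relative to $\theta=0$, each treated observation has chi-squared divergence at most $\beta^2$. Take $\beta=1/(4\sqrt n)$. The two data distributions are then within total variation distance $\sqrt{e^{1/16}-1}<1/2$. Now apply (C.3). ∎

**Proof of the lower bound in Theorem 4.1:**

*Step 1. Grids.* Let $N=\max\{1,n\delta^d\}$ and $J=4\lceil\log n\rceil$. If $D\le4$, set $k=2J$. Otherwise, let $k$ be the smallest multiple of $2J$ that is at least $N^{1/D}$. In both cases $k\le3JN^{1/D}$. Put

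$$
h=\frac1{2k},\qquad q=\big\lceil k(n/N)^{1/d}\big\rceil,\qquad\beta=e^{-1}\min\big\{1,\sqrt{k^D/N}\big\},
$$

$$
\mathcal A=\Big\{0,\tfrac1{2q},\dots,\tfrac{q-1}{2q}\Big\}^d,\qquad\mathcal B^+=\big\{\tfrac12+h,\tfrac12+2h,\dots,1\big\}^m.
$$

Since $q\le2k/\delta$, the set $\mathcal A$ is $\delta h/2$-separated. The number of cells, $M=2k^mq^d$, satisfies

$$
2k^Dn/N\le M\le CJ^Dn.
$$

*Step 2. Priors.* Split $\mathcal B^+$ into runs of $2J$ consecutive points along the first axis. Split $-\mathcal B^+$ into the negatives of these runs. A *block* consists of a point $a\in\mathcal A$ and a run. Give each block a phase $\phi$. For $j=1,\dots,J$, assign to its $j$th and $(2J+1-j)$th cells the value

$$
\theta=\beta\sin(\phi+2\pi j/J).
$$

Under prior $\sigma$, the phases are independent. For runs in $\sigma\mathcal B^+$, they are uniform on the odd multiples of $\pi/J$ in $[0,2\pi)$. For the other runs, they are uniform on the even multiples.

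The $J$ sines sum to zero, and the two cells that share a value are symmetric about the center of their run. This gives the first two conditions in (C.1).

The average of $|\theta|$ over a block is $(2\beta/J)\csc(\pi/J)$ for every odd phase and $(2\beta/J)\cot(\pi/J)$ for every even phase. By the same symmetry, the third condition holds with

$$
\mu=\frac\beta J\tan\Big(\frac\pi{2J}\Big)\,\bar b,
$$

where $\bar b$ is the mean of $\mathcal B^+$. In particular, $\mu_1\ge\beta/(2J^2)\ge\beta h^2$.

*Step 3. The priors are indistinguishable.* The control sample, the anchor observations, and the cell labels have a distribution that does not depend on $\theta$. Condition on them. The treated signs are then independent across blocks.

Consider a block with $n'$ treated observations. Relative to the uniform distribution, their signs have density

$$
\mathbb E_\phi\prod_{i=1}^{n'}(1+s_i\theta_i)=\sum_{I\subset\{1,\dots,n'\}}\Big(\prod_{i\in I}s_i\Big)\,\mathbb E_\phi\prod_{i\in I}\theta_i .
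$$

If $|I|<J$, then $\prod_{i\in I}\theta_i$ is a trigonometric polynomial in $\phi$ of degree less than $J$. Its average over either set of phases equals its constant term. If $|I|\ge J$, the two averages differ by at most $2\beta^{|I|}$.

By the Cauchy–Schwarz inequality and Parseval's identity, the squared total variation distance for this block is at most $\sum_{j\ge J}\binom{n'}j\beta^{2j}$. Since $n'$ is binomial with parameters $n$ and $J/M$,

$$
\mathbb E\sum_{j\ge J}\binom{n'}j\beta^{2j}\le\sum_{j\ge J}\Big(\frac{enJ\beta^2}{jM}\Big)^j\le\sum_{j\ge J}(2e)^{-j}\le e^{-J}\le n^{-4}.
$$

Apply Jensen's inequality and sum over blocks. The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $Mn^{-2}\le CJ^D/n$. This is at most $1/2$ for $n\ge n_0$.

*Step 4. Conclusion.* By (C.3), $\mathcal M(n,\delta)\ge c\beta/(kJ)^2$. If $D\le4$, then $k=2J$ and $\beta\ge N^{-1/2}/e$. If $D\ge5$, then $\beta=1/e$ and $k\le3JN^{1/D}$. In both cases,

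$$
\mathcal M(n,\delta)\ge cJ^{-4}N^{-\alpha}.\qquad∎
$$

## D Proof of Theorem 5.1

Step 1 of the proof of Proposition 3.1, with $X_1=X_0=X$, gives

$$
\sqrt{R^\nu(f)}=\sup\Big\{\sqrt{\mathbb E|\Delta-f(\tilde X)|^2}+\sqrt{2\delta^2-4\mathbb E|X-\tilde X|^2}\Big\}.\tag{D.1}
$$

The supremum is over couplings of $\nu$ with a variable $\tilde X\in\mathcal X$ for which the second root is real.

**Step 1. Two joint distributions with no common good predictor.** Let $s,s'$ be independent fair signs. For $0<\rho\le\min\{\delta,1/4\}$, put $\tau=2\rho^2/\delta$ and

$$
X=\rho se_1,\qquad Y(1)=(\tau s+s'/2)e_1.
$$

Let $Y(0)=s'e_1/2$ under $\nu^0$, and $Y(0)=-s'e_1/2$ under $\nu^1$. The two distributions have the same arms.

Put $f^0(x)=(\tau/\rho)(x\cdot e_1)e_1$. For a predictor $f$, let $\omega$ be the largest value of $|f-f^0|$ on $\{0,\rho e_1,-\rho e_1\}$.

Under $\nu^0$, we have $\Delta=f^0(X)$. By (D.1),

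$$
\sqrt{R^{\nu^0}(f^0)}\le\max_{0\le r\le\delta/\sqrt2}\Big\{\tau r/\rho+\sqrt{2\delta^2-4r^2}\Big\}.
$$

The maximum is at $r^2=p\rho^2$, where $p=\delta^2/\{2(\delta^2+\rho^2)\}\in[1/4,1/2]$. It is attained by setting $\tilde X=0$ with independent probability $p$, and $\tilde X=X$ otherwise. For this coupling, $f^0(\tilde X)=\mathbb E[\Delta\mid\tilde X]$, and each of the three values of $\tilde X$ has probability at least $1/4$. Using the same coupling for $f$ gives

$$
R^{\nu^0}(f)\ge R^{\nu^0}(f^0)+\omega^2/4.
$$

Under $\nu^1$, set $\tilde X=0$ if $s=s'$, and $\tilde X=X$ otherwise. Then $|\Delta-f^0(\tilde X)|$ equals $1+\tau$ or $1$, each with probability $1/2$. Hence

$$
\sqrt{R^{\nu^1}(f)}\ge1+\tau/2-\omega+\sqrt{2\delta^2-2\rho^2},\qquad\sqrt{R^{\nu^1}(0)}=\sqrt{1+\tau^2}+\sqrt2\delta .
$$

For fixed $\delta$ and $\rho\to0$, the difference between the right-hand sides is

$$
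(1-2^{-1/2})\rho^2/\delta+O(\rho^4)-\omega.
$$

Fix $\rho$ small enough that this is positive at $\omega=0$. A large $\omega$ is then costly under $\nu^0$, and a small $\omega$ is costly under $\nu^1$. So there is $c_\delta>0$ such that every predictor has regret at least $4c_\delta$ under $\nu^0$ or under $\nu^1$.

**Step 2. Continuity in the center.** Suppose $Q$ is within transport distance $\delta+t$ of $\nu$. Mixing $Q$ with $\nu$, with weight $\delta^2/(\delta+t)^2$ on $Q$, gives a target within distance $\delta$ of $\nu$. Therefore, if $\nu'$ is within distance $t$ of $\nu$,

$$
R^{\nu'}(f)\le(1+t/\delta)^2R^\nu(f).
$$

All these risks are at most $\bar R$. Hence $R^\nu(f)$ is continuous in $\nu$, uniformly over $f$.

**Step 3. Hiding the joint distribution in the covariates.** Add independent uniform noise on $[-t,t]$ to the first covariate under $\nu^i$, and call the result $\nu^i_t$. The arms of $\nu^i_t$ still do not depend on $i$.

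Draw $N$ independent points from $\nu^i_t$, and let $\hat\nu^i$ be their empirical distribution. Its covariate values are almost surely distinct. Thus $\hat\nu^i$ is the only joint distribution with its arms, and both the pessimistic and the optimistic criterion for this source equal $R^{\hat\nu^i}$.

Run the experiment on this random source. The probability that some atom is sampled twice is at most $2n^2/N$. Given that none is, the data have the same distribution as under $\nu^i_t$. That distribution does not depend on $i$. By Step 1, for any estimator there is therefore an $i$ such that its regret under $\nu^i$ is at least $4c_\delta$ with probability at least $1/2-2n^2/N$.

Choose $t$ small and then $N$ large. With probability arbitrarily close to one, the arms of $\hat\nu^i$ belong to $\mathcal P$, because their variances sum to nearly $1/2+\tau^2$. By Step 2, we may also ensure with such probability that regrets under $\hat\nu^i$ and $\nu^i$ differ by at most $c_\delta$, uniformly over predictors.

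So, with probability at least $1/3$, the source lies in $\mathcal P$ and the estimator has regret at least $3c_\delta$ for it. Some source in $\mathcal P$ therefore has expected regret at least $c_\delta$. ∎
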